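\documentclass[sigconf,nonacm]{acmart}

\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{enumitem}

\begin{document}

\title{A Short Convergence Proof for Whole-Page Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A page generator chooses one item at a time but is judged by the page it finishes. Whole-page policy improvement reweights each choice by the expected score of the pages that follow it, and Qiu et al.\ prove that repeating the exact update reaches the best page score in the initial support. Their proof follows the standard analysis of policy mirror descent, which combines a performance difference identity, a variational inequality and monotone improvement. We give a one-paragraph proof that uses none of these. It compares the odds of two candidates and proceeds by induction from the last position to the first. The proof gives a geometric rate with the exact exponent, and it still gives convergence when each candidate is scored by one sampled completion. A second short argument recovers the explicit $O(1/K)$ bound of Qiu et al.\ for pages of length $L$ and lowers its coefficient $L$ to the best possible value, $L-1$.
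\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}\label{sec:intro}
Generative ranking systems fill a recommendation page position by position.
Whether an early item is a good choice depends on what the generator places after it.
Qiu et al.~\cite{qiu2026} therefore score each candidate by the pages that the current generator completes from it, and multiply its probability by an exponential of that score.
Their main theorem says that repeating this update drives the expected page score to the best score the initial generator can produce.
They also bound the gap after $K$ rounds by an explicit multiple of $1/K$.

The difficulty is that candidate scores move during training.
The first item of the best page can look poor for many rounds, because the generator has not yet learned to continue it.
The standard analysis handles all positions together.
It shows that every partial page improves in every round, charges the normalizers of the update to these improvements, and bounds a sum of advantages over rounds and positions.

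We instead treat one position at a time.
A candidate that rules out every best page loses a fixed amount in every round.
A candidate that keeps a best page available loses only a finite amount over all rounds, by induction on the later positions.
The odds of the first against the second thus decay geometrically.
A geometric sequence has a finite sum, so the induction continues to the preceding position.

This paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We prove the convergence theorem of~\cite{qiu2026} under its original assumptions, with a geometric rate. Apart from the definition of the update, the proof uses only that probabilities are at most one and that geometric series converge.
\item We derive its explicit finite-round bound, with an improved and tight constant, from $\log u\le u-1$ and a sum along one page.
\item We show that the convergence proof extends to sampled candidate scores, for which monotone improvement fails.
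\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Policy mirror descent.}
The exact update is the softmax natural policy gradient method~\cite{kakade2001} on the tree of partial pages.
Agarwal et al.~\cite{agarwal2021} obtain its $O(1/K)$ rate for discounted problems from the performance difference identity~\cite{kakade2002} and a bound on the normalizer.
Xiao~\cite{xiao2022} and Lan~\cite{lan2023} treat general mirror maps.
Barua and Khodadadian~\cite{barua2026} and Qiu et al.~\cite{qiu2026} give finite-horizon versions of this analysis.
Nanda and Chen~\cite{nanda2026} replace the performance difference identity by monotone improvement and contraction of smoothed Bellman operators; our convergence proof needs neither property.
Our proof of the explicit bound does retain the normalizer inequality of~\cite{agarwal2021}, which we prove directly.

\paragraph{Geometric rates.}
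Khodadadian et al.~\cite{khodadadian2021} show that the probabilities of suboptimal actions decay geometrically after an initial phase.
Liu et al.~\cite{liu2024} obtain global linear convergence by bounding the improvement at each state from below, and Li et al.~\cite{li2025} determine the exact asymptotic rate for discounted problems.
Li and Wei~\cite{liwei2026} track a generalization of log-odds and use summable value errors to prove that the policies converge.
The decay arguments in~\cite{khodadadian2021,liwei2026} are the closest to ours.
Both first invoke the $O(1/K)$ theorem to bring the values near their limits; we obtain the needed control from the induction itself.

\paragraph{Learning on trees.}
Induction from the leaves is a standard tool for analyzing Monte Carlo tree search~\cite{kocsis2006,kovarik2018}.
Reinforcement rules in perfect-information games are also known to reach backward-induction solutions~\cite{jehiel2005,pak2016}.
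For finite-horizon problems, Klein et al.~\cite{klein2024} train the decision epochs in reverse order, while Robertson et al.~\cite{robertson2025} extend a bandit analysis of REINFORCE to the full horizon.
We borrow both the induction and the odds comparison.
Our contribution is to join them through summability, so that no prior convergence result is required.

\section{Methodology}\label{sec:method}

This section restates the update, introduces the odds comparison, and states the results.

\subsection{Problem formulation}\label{sec:formulation}

As in~\cite{qiu2026}, we fix a request with finitely many feasible pages $x=(a_1,\ldots,a_L)$.
Each has a real score $r(x)$, and $R=\max_x r(x)-\min_x r(x)$.
A partial page $s$ is a prefix of a feasible page, $\emptyset$ is the empty prefix, and $sa$ is $s$ followed by item $a$.
The item is legal at $s$ if $sa$ is again such a prefix.
A generator $\pi$ gives a distribution $\pi(\cdot\mid s)$ over legal items at every incomplete $s$, and $\pi(x)$ is the product of its $L$ probabilities along $x$.

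Let $\pi_k$ be the generator in round $k$, and let $V_k(s)$ be the expected score when it completes $s$.
For complete $x$ and incomplete $s$,
\begin{equation}\label{eq:value}
V_k(x)=r(x),\qquad V_k(s)=\sum_a\pi_k(a\mid s)V_k(sa).
\end{equation}
The expected page score is $J(\pi_k)=V_k(\emptyset)$.
The candidate score written $Q^{\pi_k}(s,a)$ in~\cite{qiu2026} is $V_k(sa)$.
For a fixed temperature $\tau>0$, the exact full update is
\begin{equation}\label{eq:update}
\pi_{k+1}(a\mid s)=\frac{\pi_k(a\mid s)\,e^{V_k(sa)/\tau}}{Z_k(s)},
\end{equation}
where $Z_k(s)$ makes the probabilities sum to one.

A page is \emph{supported} if $\pi_0(x)>0$.
The update multiplies probabilities by positive numbers, so every $\pi_k$ generates exactly the supported pages.
From now on we keep only their prefixes, and sums over $a$ run over items with $\pi_0(a\mid s)>0$.

Let $r^*$ be the best supported score, and let $\Delta>0$ be its distance to the next lower supported score.
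Several pages may attain $r^*$.
If all supported pages do, any $\Delta>0$ will serve.

\subsection{Comparing two candidates}\label{sec:odds}

Define the gap $g_k(s)=r^*-V_k(s)$, which lies in $[0,R]$.
Call $s$ \emph{viable} if it is a prefix of a supported page with score $r^*$.
If $s$ is not viable, all its completions score at most $r^*-\Delta$, so $g_k(s)\ge\Delta$ in every round.

Two candidates $a$ and $b$ at the same partial page share the normalizer in~\eqref{eq:update}.
Dividing their updates and iterating gives
\begin{equation}\label{eq:odds}
\frac{\pi_k(a\mid s)}{\pi_k(b\mid s)}
=\frac{\pi_0(a\mid s)}{\pi_0(b\mid s)}
\exp\Big(\frac1\tau\sum_{j<k}\big[g_j(sb)-g_j(sa)\big]\Big).
\end{equation}
The odds therefore move toward the candidate with the smaller accumulated gap.

\subsection{Properties of the update}\label{sec:theory}

\paragraph{The odds comparison gives convergence.}
The first result contains the main theorem of Qiu et al.~\cite[Section~3.5]{qiu2026}.

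\begin{proposition}[Convergence]\label{prop:convergence}
For every initial generator and every $\tau>0$, the iterates of~\eqref{eq:update} satisfy
\begin{equation}\label{eq:geometric}
0\le r^*-J(\pi_K)\le C e^{-K\Delta/\tau}\qquad(K\ge0),
\end{equation}
with a finite $C$ that does not depend on $K$.
In particular, $J(\pi_K)\to r^*$.
When $\pi_0$ is positive on all legal choices, $r^*$ is the best score of any feasible page.
\end{proposition}
Appendix~\ref{app:convergence} proves this in one paragraph.
It follows that $r(x)-J(\pi_K)\le O(1/K)$ for every supported page $x$.
The constant $C$ depends on the request, on $\pi_0$ and on $\tau$, and it can be large.

\paragraph{A sum along one page gives the explicit rate.}
Qiu et al.~\cite[Appendix~A.6]{qiu2026} also give a bound that does not involve $\Delta$, namely
$r(x)-J(\pi_K)\le[\tau\log(1/\pi_0(x))+LR]/K$.
The next result implies it because $\pi_K(x)\le1$.

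\begin{proposition}[Explicit rate]\label{prop:rate}
Under~\eqref{eq:update}, $J(\pi_k)$ is nondecreasing.
For every supported page $x$ and every $K\ge1$,
\begin{equation}\label{eq:rate}
r(x)-J(\pi_K)\le
\frac{\tau\log\big(\pi_K(x)/\pi_0(x)\big)+(L-1)R}{K}.
\end{equation}
\end{proposition}
See Appendix~\ref{app:rate} for the proof.
Neither proposition depends on the other.
Appendix~\ref{app:tight} shows that the exponent in~\eqref{eq:geometric} and the coefficient $L-1$ in~\eqref{eq:rate} cannot be improved.

\paragraph{Sampled scores preserve convergence.}
The training algorithm of~\cite{qiu2026} estimates a candidate score from a single completion.
An unlucky sample can then lower the expected page score.
The odds depend only on accumulated scores, in which the sampling errors average out.

\begin{proposition}[Sampled scores]\label{prop:sampled}
In every round and for every pair $(s,a)$, replace $V_k(sa)$ in~\eqref{eq:update} by the score of one fresh completion of $sa$ drawn from $\pi_k$.
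Then $J(\pi_k)\to r^*$ almost surely, for every fixed $\tau>0$.
\end{proposition}
Appendix~\ref{app:sampled} obtains this from the same induction as Proposition~\ref{prop:convergence}.
The result assumes that all candidates are scored and that the targets are matched exactly.
It does not cover partial scoring or a parametric fit.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

\begin{table}[t]
\centering
\caption{Ingredients of the convergence proofs.
PD: performance difference identity; VF: variational form of the update; NB: normalizer bound; BC: Bellman contraction; MI: monotone improvement.}\label{tab:tools}
\small
\begin{tabular}{ll}
\toprule
Proof & Ingredients \\
\midrule
Qiu et al.~\cite{qiu2026} & PD, VF, NB, MI \\
Agarwal et al.~\cite{agarwal2021} & PD, NB, MI \\
Barua and Khodadadian~\cite{barua2026} & PD, NB, MI \\
Nanda and Chen~\cite{nanda2026} & VF, BC, MI \\
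\midrule
Proposition~\ref{prop:convergence} (convergence) & none of these \\
Proposition~\ref{prop:rate} (explicit constant) & NB, MI \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Convergence.}
Every earlier proof in Table~\ref{tab:tools} establishes that the next generator is at least as good as the current one.
Our proof never compares the scores of consecutive generators, never estimates a normalizer, and uses no convexity.
It relies on the fact that the update at a partial page depends only on that page and its extensions.
Discounted problems with cycles lack this ordering, so the argument does not replace the analyses of~\cite{agarwal2021,nanda2026} in their own setting.

\paragraph{The explicit constant.}
The proof of Proposition~\ref{prop:rate} is a shortened form of the argument in~\cite{agarwal2021,qiu2026} and shares its central inequality.
One induction yields that inequality and monotone improvement together.
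This removes the Gibbs variational lemma, the separate improvement theorem and the distributions over partial pages.
Cancellation along a single page does the remaining work of the performance difference identity.

\section{Conclusion}\label{sec:conclusion}

Whole-page policy improvement converges because a choice that keeps a best page available accumulates a finite gap, while every other choice accumulates a gap that grows linearly.
Induction over positions turns this observation into a complete proof with a geometric rate.
The same induction handles sampled scores, and a separate short calculation gives the explicit finite-round bound with a tight constant.

\begin{thebibliography}{99}

\bibitem{agarwal2021}
A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. 2021.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{JMLR} 22. Lemma~5.2 and Theorem~5.3 in arXiv:1908.00261.

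\bibitem{azuma1967}
K. Azuma. 1967.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal} 19, 357--367.

\bibitem{barua2026}
A. Barua and S. Khodadadian. 2026.
Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes.
arXiv:2607.22982.

\bibitem{jehiel2005}
P. Jehiel and D. Samet. 2005.
Learning to play games in extensive form by valuation.
\emph{Journal of Economic Theory} 124.

\bibitem{kakade2001}
S. Kakade. 2001.
A natural policy gradient. In \emph{NeurIPS}.

\bibitem{kakade2002}
S. Kakade and J. Langford. 2002.
Approximately optimal approximate reinforcement learning. In \emph{ICML}.

\bibitem{khodadadian2021}
S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma, and S. T. Maguluri. 2021.
On the linear convergence of natural policy gradient algorithm.
arXiv:2105.01424.

\bibitem{klein2024}
S. Klein, S. Weissmann, and L. D\"oring. 2024.
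Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. In \emph{ICLR}.

\bibitem{kocsis2006}
L. Kocsis and C. Szepesv\'ari. 2006.
Bandit based Monte-Carlo planning. In \emph{ECML}.

\bibitem{kovarik2018}
V. Kova\v{r}\'ik and V. Lis\'y. 2018.
Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games.
arXiv:1804.09045.

\bibitem{lan2023}
G. Lan. 2023.
Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes.
\emph{Mathematical Programming} 198.

\bibitem{li2025}
W. Li, J. Liu, and K. Wei. 2025.
$\phi$-Update: A class of policy update methods with policy convergence guarantee. In \emph{ICLR}.

\bibitem{liwei2026}
W. Li and K. Wei. 2026.
On the policy convergence of policy mirror descent methods.
arXiv:2607.11626.

\bibitem{liu2024}
J. Liu, W. Li, and K. Wei. 2024.
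Elementary analysis of policy gradient methods.
arXiv:2404.03372.

\bibitem{nanda2026}
P. Nanda and Z. Chen. 2026.
Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework.
arXiv:2605.10671.

\bibitem{pak2016}
M. Pak and B. Xu. 2016.
Generalized reinforcement learning in perfect-information games.
\emph{International Journal of Game Theory}. doi:10.1007/s00182-015-0499-1.

\bibitem{qiu2026}
C. Qiu, Z. Hua, Q. Xu, J. Zhang, S. Hua, R. Mao, and L. Simon. 2026.
Learning generative ranking policies for whole-page optimization.
arXiv:2611.25527.

\bibitem{robertson2025}
S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesv\'ari, and J. Mei. 2025.
REINFORCE converges to optimal policies with any learning rate. In \emph{NeurIPS}.

\bibitem{xiao2022}
L. Xiao. 2022.
On the convergence rates of policy gradient methods.
\emph{JMLR} 23.

\end{thebibliography}

\appendix

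\section{Proofs for Section~\ref{sec:method}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:convergence}}\label{app:convergence}

\begin{proof}
Put $\rho=e^{-\Delta/\tau}<1$.
We show that $g_k(s)=O(\rho^k)$ for every viable $s$, by induction on the number of unfilled positions.
A viable complete page has gap zero.
Let $s$ be viable and incomplete, and choose $b$ with $sb$ viable.
By induction, $G=\sum_{j\ge0}g_j(sb)$ is finite.
By~\eqref{eq:value}, the gap at $s$ is the finite sum
\begin{equation}\label{eq:gap}
g_k(s)=\sum_a\pi_k(a\mid s)\,g_k(sa).
\end{equation}
If $sa$ is viable, its term is at most $g_k(sa)$, which is $O(\rho^k)$ by induction.
Otherwise $\Delta\le g_j(sa)\le R$ for all $j$, and~\eqref{eq:odds} gives
\[
\pi_k(a\mid s)\le\frac{\pi_k(a\mid s)}{\pi_k(b\mid s)}
\le\frac{\pi_0(a\mid s)}{\pi_0(b\mid s)}\,e^{G/\tau}\rho^k,
\]
so this term is $O(\rho^k)$ as well.
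This completes the induction, and $s=\emptyset$ gives~\eqref{eq:geometric}.
Finally, a generator that is positive on all legal choices supports every feasible page.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
Fix $k$ and an incomplete $s$.
With $z=\tau\log Z_k(s)$ and $u_a=\pi_{k+1}(a\mid s)/\pi_k(a\mid s)$, the update reads $V_k(sa)=z+\tau\log u_a$.
The mean of $u_a$ under $\pi_k(\cdot\mid s)$ is one, and so is the mean of $1/u_a$ under $\pi_{k+1}(\cdot\mid s)$.
Hence $1-1/u\le\log u\le u-1$ gives the first two inequalities in
\[
V_k(s)\le z\le\sum_a\pi_{k+1}(a\mid s)V_k(sa)\le V_{k+1}(s).
\]
The third holds if $V_k(sa)\le V_{k+1}(sa)$ for all $a$.
Since $V_k=V_{k+1}$ on complete pages, the whole chain follows at every incomplete $s$ by induction on the number of unfilled positions.
Thus $J(\pi_k)$ is nondecreasing, and $\tau\log u_a\ge V_k(sa)-V_{k+1}(s)$.

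Sum the last inequality over $k=0,\ldots,K-1$, writing $T(s)=\sum_{k=1}^{K}V_k(s)$:
\[
\tau\log\frac{\pi_K(a\mid s)}{\pi_0(a\mid s)}
\ge T(sa)-T(s)-\big[V_K(sa)-V_0(sa)\big].
\]
The bracket is at most $R$, and it is zero when $sa$ is complete.
Adding over the $L$ choices that form $x$ gives
\[
\tau\log\frac{\pi_K(x)}{\pi_0(x)}\ge T(x)-T(\emptyset)-(L-1)R.
\]
Since $T(x)=Kr(x)$ and $T(\emptyset)\le KJ(\pi_K)$, this proves~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampled}}\label{app:sampled}

\begin{proof}
The case $R=0$ is immediate, so assume $R>0$.
For a pair $(s,a)$, let $\xi_j$ be the sampled score in round $j$ minus $V_j(sa)$.
It has mean zero given the earlier rounds, and $|\xi_j|\le R$.
For such a sequence, Azuma's inequality~\cite{azuma1967} states that
\[
\Pr\Big[\Big|\sum_{j<k}\xi_j\Big|\ge\lambda\Big]\le2e^{-\lambda^2/(2kR^2)}
\qquad(\lambda>0).
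\]
Taking $\lambda=k^{2/3}$ and applying the Borel--Cantelli lemma shows that, almost surely, $\sum_{j<k}\xi_j=o(k)$ for all of the finitely many pairs.
On this event, \eqref{eq:odds} holds with an additional $o(k)$ in the exponent.

Fix an outcome in this event, and repeat the induction of Appendix~\ref{app:convergence} with the claim that $g_k(s)\to0$ for viable $s$.
The hypothesis at $sb$ gives $\sum_{j<k}g_j(sb)=o(k)$.
If $sa$ is not viable, then $\pi_k(a\mid s)\le e^{-k\Delta/\tau+o(k)}\to0$.
If $sa$ is viable, then $g_k(sa)\to0$ by induction.
Every term of~\eqref{eq:gap} therefore tends to zero, and $s=\emptyset$ gives the result.
\end{proof}

\section{Tightness of the rates}\label{app:tight}

\paragraph{The exponent.}
Suppose the supported scores are not all equal, and let $y$ be a supported page with score $r^*-\Delta$.
Apply~\eqref{eq:rate} to $y$ and use $r(y)-J(\pi_K)\ge-\Delta$.
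This gives
\[
r^*-J(\pi_K)\ge\Delta\,\pi_K(y)
\ge\Delta\,\pi_0(y)\,e^{-(L-1)R/\tau}\,e^{-K\Delta/\tau}.
\]
The exponent in~\eqref{eq:geometric} is thus exact for every such request.

\paragraph{The coefficient.}
Fix $K\ge L\ge2$ and distinct items $a_1,\ldots,a_L$ and $b_1,\ldots,b_L$.
Let the feasible pages be
\[
x_i=(b_1,\ldots,b_i,a_{i+1},\ldots,a_L),\qquad 0\le i\le L.
\]
Give $x_L$ score $1$, give $x_0$ score $1-(L-1)/K$, and give the others score $0$, so that $R=1$.
At $s_t=(b_1,\ldots,b_{t-1})$, let the initial odds of $b_t$ against $a_t$ equal $\tau$.
We let $\tau\to0$ with $K$ and $L$ fixed.

For $2\le t\le L$, choosing $a_t$ leads to score zero, so~\eqref{eq:odds} gives
\[
V_k(s_t)\le\pi_k(b_t\mid s_t)\le\tau\exp\Big(\frac1\tau\sum_{j<k}V_j(s_{t+1})\Big).
\]
Downward induction from $t=L$ shows that $V_k(s_t)=O(\tau)$ whenever $k\le L-t$.
Hence
\[
\sum_{j<K}V_j(s_2)\le K-(L-1)+O(\tau)=Kr(x_0)+O(\tau).
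\]
By~\eqref{eq:odds}, the odds of $b_1$ against $a_1$ in round $K$ are $O(\tau)$.
Therefore $r(x_L)-J(\pi_K)\to(L-1)/K$, while $\tau\log(1/\pi_0(x_L))=\tau L\log(1+1/\tau)\to0$.
No smaller coefficient can replace $L-1$ in~\eqref{eq:rate}, even with $\pi_K(x)$ replaced by one.

\end{document}
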